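# Orbit recovery under rigid motions: an elementary proof of the sample complexity bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a signal from $N$ noisy copies, each rotated and translated in an unknown way. Balanov, Bendory and Edidin showed that $\mathsf{SO}(n)$ moments of order $d$ can be extracted from $\mathsf{SE}(n)$ autocorrelations of order $d+2$. They deduced that, when $d$ moments are needed to identify the orbit, the sample complexity lies between $\omega(\sigma^{2d})$ and $\omega(\sigma^{2d+4})$, both under $\mathsf{SE}(n)$ and in multi-target detection.

We give a short, self-contained proof of these results. The polynomials in the signal that admit an unbiased estimator of small variance form a finite-dimensional vector space, which is automatically closed. This observation replaces the stochastic calculus of the original proof by one variance computation, valid for both models.

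The same argument shows that under $\mathsf{SE}(n)$ the lower bound is attained for every $d\ge2$.

## 1 Introduction

### 1.1 Problem setup

Let $f$ be a function on a ball in $\mathbb R^n$. In *orbit recovery under $\mathsf{SE}(n)$*, each of $N$ images contains one rotated and translated copy of $f$ in white noise of variance $\sigma^2$. In *multi-target detection* (MTD), a model motivated by cryo-electron microscopy [9], all $N$ copies lie in one large image. In both cases the task is to estimate $f$ up to rotation. The *sample complexity* is the rate at which $N$ must grow as $\sigma\to\infty$.

### 1.2 Method of moments

Without translations, the sample complexity is $\omega(\sigma^{2d})$, where $d$ is the number of moments needed to identify the orbit [3, 7]. Here $N=\omega(\sigma^{2d})$ means $N/\sigma^{2d}\to\infty$. Balanov, Bendory and Edidin [1] extended this principle to rigid motions, for signals with non-zero correlation between antipodal boundary points.

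**Theorem 1.1 (Informal; [1, Theorems 3.6, 4.6 and 5.7]).** *The $\mathsf{SE}(n)$ autocorrelations of orders $2$ and $d+2$ determine the $\mathsf{SO}(n)$ moment of order $d$. If $d$ moments are necessary and sufficient to identify the orbit, then the sample complexity under $\mathsf{SE}(n)$ and in well-separated MTD is at least $\omega(\sigma^{2d})$ and at most $\omega(\sigma^{2d+4})$.*

### 1.3 Motivating question and main contributions

The proof in [1, Appendices A–D] takes about thirty pages. It treats pointwise products of white noise through renormalized multiple Wiener–Itô integrals, removes their bias with Wick's formula, and applies a consistency theorem for extremum estimators. It then analyzes MTD separately and quotes the lower bounds. We ask:

> *Can Theorem 1.1 be proved without pointwise products of white noise?*

**An elementary proof.** Our upper bound has three steps.

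1. Local averages of the data over disjoint sets carry independent noise. Their product therefore estimates a smoothed autocorrelation without bias.
2. The polynomials in $f$ that can be estimated this accurately form a subspace of a finite-dimensional space. Hence every limit of such polynomials can be estimated too. This removes the smoothing, and it handles the singular boundary limit that turns autocorrelations into moments, with no error analysis.
3. A deterministic inequality converts the error in the moments into an error in the orbit.

The boundary limit, in which two antipodal points pin down the translation, is the idea of [1]; we reprove it in a few lines. We also include the standard proof of the lower bound, so only textbook analysis and probability are assumed. Our estimator does not use $\sigma$, and the parameter space need not be compact.

**The sharp exponent under $\mathsf{SE}(n)$.** Tightness is left open in [1, Section 7.3]. Inserting an exponential weight into our estimator shows that $\omega(\sigma^{2d})$ observations suffice under $\mathsf{SE}(n)$ when $d\geq2$.

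**Work structure.** Section 2 states the problems. Sections 3 and 4 contain the formal version of Theorem 1.1, which is proved in Appendices A and B. Section 5 and Appendix C treat the sharp exponent and are not needed for Theorem 1.1.

## 2 Problem statements

**Notation.** Let $B\subset\mathbb R^n$ be the closed ball of radius $R$ about the origin, with interior $B^\circ$. Functions on $B$ are extended by zero. We write $\|\cdot\|$ for the $L^2$ norm and $|E|$ for the volume of a set $E$. For $Q\in\mathsf{SO}(n)$, put $h_Q(x)=h(Q^{-1}x)$.

Inside expectations, $Q$ has a fixed, arbitrary law $\rho$, and $Q_1,\dots,Q_N$ are independent copies of $Q$. Standard Gaussian white noise is denoted by $\xi$. Rotations, translations and noise are mutually independent. Constants $K$ may change from line to line, but never depend on $N$, $\sigma$ or the translations.

### 2.1 The three models

As in [1], $V\subset L^2(B)$ is a finite-dimensional rotation-invariant space. The signal $f$ lies in a known closed set $\Theta\subseteq V$, which may be all of $V$.

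**Problem 2.1 (Orbit recovery under $\mathsf{SO}(n)$).** Estimate the orbit $\{f_Q:Q\in\mathsf{SO}(n)\}$ from $y_i=f_{Q_i}+\sigma z_i$, $1\le i\le N$, where the $z_i$ are independent standard Gaussian vectors in $V$.

**Problem 2.2 (Orbit recovery under $\mathsf{SE}(n)$).** Estimate the same orbit from
$$y_i=f_{Q_i}(\cdot-t_i)+\sigma\xi_i,\qquad 1\le i\le N.$$
The $t_i$ are i.i.d. with unknown law. The images are observed on a compact set $\mathcal D$ that contains the support of every possible copy, so $t_i\in\mathcal D+B$.

**Problem 2.3 (Well-separated MTD).** Estimate the same orbit from
$$y=\sum_{i=1}^N f_{Q_i}(\cdot-x_i)+\sigma\xi,$$
observed on a cube $[-\ell,\ell]^n$, $\ell\ge R$, that contains all the copies. The positions are deterministic and unknown, with $|x_i-x_j|>4R$ for $i\neq j$. The density $\gamma=N|2B|/(2\ell)^n$ is fixed and known.

### 2.2 Assumptions on the signal

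For $h$ continuous on $B$, the *antipodal correlation* is
$$C(h)=\int_{S^{n-1}}h(R\theta)\,h(-R\theta)\,d\theta .$$
Surface measure is rotation invariant, so $C(h_Q)=C(h)$. We use the hypothesis of [1].

**Assumption 2.4.** The signal $f$ is continuous on $B$, and $C(f)\ne0$.

We denote by $W$ the invariant subspace of functions in $V$ that are continuous on $B$.

### 2.3 Prior work

Autocorrelation estimators for MTD on a grid were developed in [9] and, with rotations, in [10]. In that setting it is familiar that noise biases only the entries with coinciding shifts, and that local dependence controls the variance. Our first step is a continuous version of these facts. The authors of [4] relate MTD in one and two dimensions to alignment problems with dependent samples. The authors of [11] prove recovery rates for continuous MTD without rotations, using a debiased bispectrum.

The lower bound contains no new idea. It combines the reduction to known positions from [6] with the $\chi^2$ expansion of [8]; see also [3]. Estimation by moment matching is also standard. Our contribution is the closure argument of step 2 and its use in Section 5.

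## 3 Extraction of moments from autocorrelations

### 3.1 Moments and autocorrelations

**Definition 3.1.** For $\eta\in B^k$ and $\tau\in(\mathbb R^n)^k$, let
$$M_f^{(k)}(\eta)=\mathbb E\prod_{j=1}^k f_Q(\eta_j),\qquad a_\tau(h)=\int_{\mathbb R^n}\prod_{j=1}^k h(x+\tau_j)\,dx,\qquad A_f^{(k)}(\tau)=\mathbb E\,a_\tau(f_Q).$$
We call $M_f^{(k)}$ the *moment* and $A_f^{(k)}$ the *autocorrelation* of order $k$.

Translations do not appear in $A_f^{(k)}$ because $a_\tau$ is translation invariant. We also view $M_f^{(k)}$ as the tensor $\mathbb E f_Q^{\otimes k}\in V^{\otimes k}$, with $M_f^{(0)}=1$. A list of moments or autocorrelations *determines the orbit* of $f$ if every $h\in\Theta$ that shares them is a rotation of $f$. As in [1], autocorrelations are compared among continuous signals.

### 3.2 The extraction formula

For $0<r<R$ and $\theta\in S^{n-1}$, consider the lens
$$L_{r,\theta}=\{x:\ x+r\theta\in B,\ x-r\theta\in B\}.$$
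Its volume $v(r)$ is positive and does not depend on $\theta$. The next three statements are proved in Appendix A.

**Lemma 3.2.** *If $h$ is continuous on $B$, $k\ge0$ and $\eta\in(B^\circ)^k$, then*
$$\lim_{r\uparrow R}\frac1{v(r)}\int_{S^{n-1}}a_{(r\theta,-r\theta,\eta)}(h)\,d\theta=C(h)\prod_{j=1}^k h(\eta_j). \tag{3.1}$$
*The expression under the limit is bounded in absolute value by $\|h\|_\infty^{k+2}$ times the area of $S^{n-1}$.*

**Theorem 3.3 (Extraction of moments).** *Under Assumption 2.4, for every $d\geq1$ and $\eta\in(B^\circ)^d$,*
$$M_f^{(d)}(\eta)=\lim_{r\uparrow R}\frac{\int_{S^{n-1}}A_f^{(d+2)}(r\theta,-r\theta,\eta)\,d\theta}{\int_{S^{n-1}}A_f^{(2)}(r\theta,-r\theta)\,d\theta}. \tag{3.2}$$
*By continuity, this determines $M_f^{(d)}$ on all of $B^d$. Here $f$ need not belong to $V$.*

**Corollary 3.4.** *Let $f$ satisfy Assumption 2.4. If the moments up to order $d$ determine its orbit, so do the autocorrelations up to order $d+2$. If $\Theta=V$ and $M_f^{(d)}$ alone determines the orbit, so does $A_f^{(d+2)}$ alone.*

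**Remark 3.5.** The ball in [1, Theorem 3.6] must be read as the open ball. Take $f=\mathbf 1_B$, $d=1$ and $|\eta|=R$. The lens is symmetric about $0$, and $\eta\pm x$ cannot both lie in $B$ when $x\ne0$. So the ratio in (3.2) is at most $1/2$, while the moment equals $1$.

## 4 Sample complexity under rigid motions and in MTD

### 4.1 Performance metric and a common model

We measure the error by
$$\operatorname{dist}(h,f)=\min_{Q\in\mathsf{SO}(n)}\|h_Q-f\|,\qquad \operatorname{MSE}=\mathbb E\operatorname{dist}(\hat f,f)^2 .$$
The definition in [1] differs by the constant factor $\|f\|^{-2}$.

Problems 2.2 and 2.3 are both instances of the model
$$y=\mathbf 1_\Omega\,(F+\sigma\xi),\qquad F=\sum_{i=1}^N f_{Q_i}(\cdot-x_i), \tag{4.1}$$
where $\Omega$ is a known compact set, $\kappa$ is a fixed constant, and
$$\operatorname{supp}F\subseteq\Omega,\qquad |\Omega+B|\le\kappa N,\qquad |x_i-x_j|>4R\quad(i\ne j). \tag{4.2}$$
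For MTD, take $\kappa=4^n|B|/\gamma$. For $\mathsf{SE}(n)$, lay the $N$ images far apart in $\mathbb R^n$, condition on the translations, and take $\kappa=|\mathcal D+B|$.

### 4.2 Estimable forms

A *form* of degree $k$ is a homogeneous polynomial $P:W\to\mathbb R$ of degree $k$. For example, $C$ is a quadratic form and $a_\tau$ is a form of degree $k$.

**Definition 4.1.** A form $P$ of degree $k$ is *estimable* if there is a constant $K$ with the following property. For each $N$ and $\Omega$ there is a statistic $S=S(y)$ such that
$$\mathbb E S=\mathbb E P(f_Q),\qquad \operatorname{Var}S\le \frac{K\,(\|f\|_\infty^2+\sigma^2)^k}{N}$$
for all $f\in W$, all $\sigma>0$ and all positions satisfying (4.2).

**Proposition 4.2.** *The form $a_\tau$ is estimable for every $k\ge1$ and $\tau\in B^k$. Moreover, $h\mapsto\|h\|^2$ is estimable, and so is the product $C\cdot P$ for every form $P$.*

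The factor $C$ raises the degree by two, which accounts for the extra $\sigma^4$ in Theorem 1.1. The next lemma passes from estimated forms to the orbit.

**Lemma 4.3.** *Let $\Phi:\Theta\cap W\to\mathbb R^m$ be continuous, with $\|h\|^2$ among its coordinates. Let $\mathcal F\subseteq\Theta\cap W$ be a compact set of signals $f$ for which $\Phi(h)=\Phi(f)$ implies $\operatorname{dist}(h,f)=0$. For every $\epsilon>0$ there is $K_\epsilon$ such that*
$$\operatorname{dist}(h,f)^2\le\epsilon+K_\epsilon\,|\Phi(h)-\Phi(f)|\qquad(f\in\mathcal F,\ h\in\Theta\cap W).$$

### 4.3 Sample complexity bounds

**Theorem 4.4 (Sample complexity under $\mathsf{SE}(n)$ and in MTD).** *Consider Problem 2.2 or 2.3, with $\sigma\ge1$, $d\geq 1$ and $f$ satisfying Assumption 2.4.*

*(a) There is an estimator, not depending on $f$, $\sigma$ or the translations, with the following property. If the moments up to order $d$ determine the orbit of $f$, then for every $\epsilon>0$ there is $K$ such that*
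$$N\ge K\sigma^{2d+4}\quad\Longrightarrow\quad\operatorname{MSE}\le\epsilon .$$
*The constant is uniform over compact sets of such signals.*

*(b) Suppose that $h\in\Theta$ is not a rotation of $f$ but has the same moments up to order $d-1$. There are $c,\epsilon_0>0$ such that any estimator with $\operatorname{MSE}\le\epsilon\le\epsilon_0$ at both $f$ and $h$ requires*
$$N\ge c\,\sigma^{2d}\log(1/\epsilon).$$

*In particular, let $d$ be minimal such that the moments up to order $d$ determine the orbit of $f$. Then $N=\omega(\sigma^{2d+4})$ is sufficient, and $N=\omega(\sigma^{2d})$ is necessary, for the error to tend to zero.*

A lower bound has to involve two signals, since a constant estimator is exact at one. All statements of this section are proved in Appendix B.

**Remark 4.5.** Part (a) applies in particular when $M_f^{(d)}$ alone determines the orbit. For the lower bound, minimality must refer to the moments *up to* order $d$, as in [1, Section 1.2]. For example, let $n=2$, let $\rho$ be uniform, and let $\Theta=V$ consist of the affine functions $\alpha+\beta\cdot x$. Then
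$$M^{(1)}=\alpha,\qquad M^{(2)}=\alpha^2+\tfrac12|\beta|^2\,\eta_1\cdot\eta_2 .$$
Neither moment determines a generic orbit alone. Together they do, so $\omega(\sigma^4)$ observations suffice under $\mathsf{SE}(2)$ by Theorem 5.1 below.

## 5 Sharp sample complexity under SE(n)

In Problem 2.2 each image has its own coordinate frame, in which the translation is bounded. Autocorrelations discard this information. For pure translations, it is known that the second moment can exploit a non-uniform shift distribution [2, 5]. In our setting, the lens of Lemma 3.2 reveals the Laplace transform of the translation law at second order, and this transform can then be divided out.

**Theorem 5.1.** *For Problem 2.2, Theorem 4.4(a) holds with $\sigma^{2\max(d,2)}$ in place of $\sigma^{2d+4}$. Hence, if the minimal order $d$ is at least $2$, the sample complexity under $\mathsf{SE}(n)$ is exactly $\omega(\sigma^{2d})$.*

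The proof is given in Appendix C.

## 6 Outlook

**Tightness for MTD.** Theorem 5.1 relies on the separate frames of the images. It does not decide the exponent for MTD.

**Explicit constants.** The estimator in Proposition 4.2 is a finite linear combination of smoothed empirical autocorrelations. The closure argument does not bound its coefficients, so their dependence on $V$ remains to be quantified.

## Appendix A. Extraction of moments from autocorrelations

### A.1 Proof of Lemma 3.2

If $x\in L_{r,\theta}$, the parallelogram law gives $|x|^2+r^2\le R^2$. Thus the lens shrinks to the origin as $r\uparrow R$.

The quotient $a_{(r\theta,-r\theta,\eta)}(h)/v(r)$ is the average over $x\in L_{r,\theta}$ of
$$h(x+r\theta)\,h(x-r\theta)\prod_j h(x+\eta_j),$$
so it is bounded by $\|h\|_\infty^{k+2}$. For $r$ close to $R$, all the arguments lie in $B$, where $h$ is continuous. The average therefore tends to $h(R\theta)h(-R\theta)\prod_j h(\eta_j)$. Integrate over $\theta$ and use bounded convergence. ∎

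### A.2 Proof of Theorem 3.3

Apply (3.1) to $h=f_Q$ and take expectations. Bounded convergence and $C(f_Q)=C(f)$ give
$$\lim_{r\uparrow R}\frac1{v(r)}\int_{S^{n-1}}A_f^{(k+2)}(r\theta,-r\theta,\eta)\,d\theta=C(f)\,M_f^{(k)}(\eta). \tag{A.1}$$
Divide the case $k=d$ by the case $k=0$. ∎

### A.3 Proof of Corollary 3.4

Identity (A.1) holds for every continuous signal, and its cases $0\le k\le d$ give the first claim.

For the second, suppose $A_h^{(d+2)}=A_f^{(d+2)}$. By (A.1), $M_f^{(d)}=\lambda M_h^{(d)}$ with $\lambda=C(h)/C(f)$. If $d$ is even, integrating over the diagonal gives $\int f^d=\lambda\int h^d$, so $\lambda>0$. Hence $\lambda=s^d$ for a real $s$, which we take positive when $d$ is even.

Now $M_f^{(d)}=M_{sh}^{(d)}$, so $sh$ is a rotation of $f$. It follows that $C(f)=s^2C(h)=s^{d+2}C(f)$, and therefore $s=1$. ∎

## Appendix B. Statistical analysis

### B.1 Proof of Proposition 4.2

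**Step 1: Smoothed autocorrelations.** Let $\tau_1,\dots,\tau_k\in B^\circ$ be distinct. Choose $\delta>0$ so that the closed balls of radius $\delta$ about them are disjoint and contained in $B$. Let $\varphi\ge0$ be smooth, with integral one and support in $\{|x|\le\delta\}$. Then $\varphi*y$ is an ordinary smooth random function. Define
$$U(x)=\prod_{j=1}^k(\varphi*y)(x+\tau_j),\qquad S=\frac1N\int_{\mathbb R^n}U(x)\,dx .$$

The $k$ factors of $U(x)$ read $y$ on disjoint subsets of $x+B$. Given the rotations, they are therefore independent, with means $(\varphi*F)(x+\tau_j)$ and variances at most $\sigma^2\|\varphi\|^2$. In particular,
$$\mathbb E\,U(x)^2\le\big(\|f\|_\infty^2+\sigma^2\|\varphi\|^2\big)^k. \tag{B.1}$$
By (4.2), the ball $x+B$ meets at most one of the balls $x_i+B$. Hence
$$\mathbb E\,[U(x)\mid Q_1,\dots,Q_N]=\prod_{j}(\varphi*F)(x+\tau_j)=\sum_{i=1}^N\prod_{j}(\varphi*f_{Q_i})(x-x_i+\tau_j).$$
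Integrating over $x$ gives $\mathbb ES=\mathbb E\,a_\tau(\varphi*f_Q)$.

The function $U$ vanishes outside $\Omega+B$. The value $U(x)$ depends only on the noise in $x+B$ and on the rotations $Q_i$ with $|x_i-x|\le2R$. So $U(x)$ and $U(x')$ are independent when $|x-x'|>4R$, and
$$\operatorname{Var}S=\frac1{N^2}\iint\operatorname{Cov}\big(U(x),U(x')\big)\,dx\,dx'\le\frac{\kappa\,|4B|}{N}\,\sup_x\mathbb E\,U(x)^2 .$$
By (B.1), the form $h\mapsto a_\tau(\varphi*h)$ is estimable.

**Step 2: Closure.** A linear combination of estimable forms of degree $k$ is estimable: take the same combination of the statistics. These forms thus make up a subspace of the finite-dimensional space of all forms of degree $k$.

The evaluations $P\mapsto P(h)$ separate forms, so they span the dual space. Every subspace is therefore cut out by equations $\sum_l c_lP(h_l)=0$ with finitely many terms. Consequently, *pointwise limits and integrals of estimable forms of degree $k$ are estimable.*

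**Step 3: Two limits.** Given $\tau\in B^k$, choose tuples $\tau'\to\tau$ of distinct interior points, with functions $\varphi$ as in Step 1 and $\delta\to0$. For $h\in W$ we have $(\varphi*h)(x+\tau_j')\to h(x+\tau_j)$ unless $x+\tau_j\in\partial B$. Dominated convergence gives $a_{\tau'}(\varphi*h)\to a_\tau(h)$. So $a_\tau$ is estimable, and in particular so is $a_{(0,0)}(h)=\|h\|^2$.

By (3.1) and Step 2, the form $C(h)\prod_jh(\eta_j)$ is estimable for all $k\geq 0$ and $\eta\in(B^\circ)^k$. Evaluations at points of $B^\circ$ separate the elements of $W$, so they span its dual. Their $k$-fold products therefore span all forms of degree $k$. Hence $C\cdot P$ is estimable for every form $P$. ∎

### B.2 Proof of Lemma 4.3

If $\|h\|\ge2\|f\|$, then
$$\operatorname{dist}(h,f)^2\le(\|h\|+\|f\|)^2\le3\big(\|h\|^2-\|f\|^2\big)\le3\,|\Phi(h)-\Phi(f)| .$$
The pairs $(f,h)$ with $\|h\|\le2\|f\|$ and $\operatorname{dist}(h,f)^2\ge\epsilon$ form a compact set. On it, the ratio $\operatorname{dist}(h,f)^2/|\Phi(h)-\Phi(f)|$ is continuous, hence bounded. All other pairs satisfy $\operatorname{dist}(h,f)^2<\epsilon$. ∎

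### B.3 Proof of Theorem 4.4(a)

Set
$$\Phi(h)=\Big(\|h\|^2,\ C(h),\ C(h)M_h^{(1)},\ \dots,\ C(h)M_h^{(d)}\Big).$$
Since $C(f)\ne0$, the equality $\Phi(h)=\Phi(f)$ forces the first $d$ moments to agree. So Lemma 4.3 applies.

The norm and $C$ are rotation invariant. By Proposition 4.2, each coordinate of $\Phi(f)$ thus equals $\mathbb EP(f_Q)$ for an estimable form $P$ of degree at most $d+2$. This gives a statistic $\hat\Phi$ with
$$\mathbb E\,|\hat\Phi-\Phi(f)|\le K\sigma^{d+2}/\sqrt N .$$

Fix a dense sequence in $\Theta\cap W$. Let $\hat f$ be its first element for which $|\Phi(\hat f)-\hat\Phi|$ is within $1/N$ of the infimum over $\Theta\cap W$. Then $|\Phi(\hat f)-\Phi(f)|\le2|\hat\Phi-\Phi(f)|+1/N$, and Lemma 4.3 yields
$$\operatorname{MSE}\le\frac\epsilon2+K_{\epsilon/2}\Big(2\,\mathbb E\,|\hat\Phi-\Phi(f)|+\frac1N\Big). \tag{B.2}$$
This is at most $\epsilon$ once $N/\sigma^{2d+4}$ is large enough. The bound is uniform over compact sets of admissible signals. It is also uniform in the positions, so in Problem 2.2 it survives averaging over the translations. ∎

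### B.4 Proof of Theorem 4.4(b)

**Reduction to Problem 2.1.** We may give the estimator the positions and the field $F+\sigma\xi$ on all of $\mathbb R^n$. The translates of $V$ by the $x_i$ are mutually orthogonal, and the projections of the field onto them are $N$ samples from Problem 2.1. The positions and the rest of the field are independent of these samples, with a law that does not involve the signal. So the likelihood ratio between $h$ and $f$ is that of Problem 2.1.

**One sample.** Following [8], put
$$X=\frac{f_Q-M_f^{(1)}}\sigma,\qquad X'=\frac{h_Q-M_f^{(1)}}\sigma .$$
These vectors have equal moments up to order $d-1$. Their norms are at most $b/\sigma$, where $b=2\|f\|+\|h\|$.

Let $\nu$ be the standard Gaussian measure on $V$. A shifted and rescaled sample from $f$ has density $p(z)=\mathbb E\,e^{\langle z,X\rangle-\|X\|^2/2}$ with respect to $\nu$. Define $p'$ from $X'$ in the same way. Since $\mathbb EX=0$, Jensen's inequality gives $p\ge e^{-b^2/2}$. Using the identity
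$$\int e^{\langle z,u\rangle-\|u\|^2/2}\,e^{\langle z,u'\rangle-\|u'\|^2/2}\,d\nu(z)=e^{\langle u,u'\rangle}=\sum_{k\ge0}\frac{\langle u^{\otimes k},u'^{\otimes k}\rangle}{k!},$$
we obtain
$$\chi^2:=\int\frac{(p'-p)^2}{p}\,d\nu\le e^{b^2/2}\sum_{k\ge d}\frac{\|\mathbb EX'^{\otimes k}-\mathbb EX^{\otimes k}\|^2}{k!}\le4e^{3b^2/2}\sigma^{-2d}.$$

**$N$ samples.** Let $\Delta=\operatorname{dist}(h,f)>0$, and let $E$ be the event $\operatorname{dist}(\hat f,f)\ge\Delta/2$. For $\epsilon\le\Delta^2/8$, the triangle and Markov inequalities give $\mathbb P_f(E)\le4\epsilon/\Delta^2$ and $\mathbb P_h(E)\ge1/2$. The likelihood ratio has second moment $(1+\chi^2)^N$ under $\mathbb P_f$. By Cauchy–Schwarz,
$$\frac14\le\mathbb P_h(E)^2\le(1+\chi^2)^N\,\mathbb P_f(E)\le\frac{4\epsilon}{\Delta^2}\,e^{KN\sigma^{-2d}} .$$
Taking logarithms gives the claim for small $\epsilon$. ∎

## Appendix C. Proof of Theorem 5.1

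For $w\in\mathbb R^n$, let
$$m(w)=\mathbb E\,e^{w\cdot t_1},\qquad a_{\tau,w}(h)=\int_{\mathbb R^n}e^{w\cdot x}\prod_{j=1}^kh(x+\tau_j)\,dx .$$
Since $t_1\in\mathcal D+B$, for each $w$ the number $m(w)$ lies between two known positive constants. Below, "error" means expected absolute error.

**Step 1: Weighted statistics.** Build $U_i$ as in Appendix B.1 from the image $y_i$ alone. The variables $\int e^{w\cdot x}U_i(x)\,dx$ are i.i.d. Their mean is $m(w)\,\mathbb E\,a_{\tau,w}(\varphi*f_Q)$, because $t_i$ and $Q_i$ are independent. Their variance is at most $K(\|f\|_\infty^2+\sigma^2)^k$, by (B.1) and because $U_i$ vanishes outside $\mathcal D+B$.

Fix $w$. Consider the forms $P$ of degree $k$ for which $m(w)\,\mathbb EP(f_Q)$ has an unbiased estimator with the variance bound of Definition 4.1, whatever the translation law. They make up a subspace. As in Appendix B.1, this subspace contains $a_{\tau,w}$ for all $\tau\in B^k$. For $k=2$ it also contains $C$: the weight $e^{w\cdot x}$ tends to $1$ uniformly on the shrinking lens, so (3.1) holds with $a_{\tau,w}$ in place of $a_\tau$.

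**Step 2: Dividing out the translations.** Step 1 gives estimators $S_0$ of $C(f)$ and $S_w$ of $m(w)C(f)$, each with error at most $K\sigma^2/\sqrt N$. Let $\hat q$ be $S_0/S_w$, clipped to a known bounded interval containing $1/m(w)$, with $\hat q=0$ if $S_w=0$.

As a function of $(S_0,S_w)$, $\hat q$ is bounded. It is Lipschitz near $(C(f),m(w)C(f))$, because $C(f)\ne0$. Hence
$$|\hat q-1/m(w)|\le K\big(|S_0-C(f)|+|S_w-m(w)C(f)|\big).$$
Multiply the estimator of $m(w)\,\mathbb E\,a_{\tau,w}(f_Q)$ by the bounded variable $\hat q$. The result estimates $\mathbb E\,a_{\tau,w}(f_Q)$ with error at most $K\sigma^{\max(k,2)}/\sqrt N$.

**Step 3: The $a_{\tau,w}$ span all forms of degree $k$.** Suppose a functional $P\mapsto\sum_lc_lP(h_l)$ annihilates them all. For $\tau\in(B^\circ)^k$, the compactly supported function
$$G(x)=\sum_lc_l\prod_jh_l(x+\tau_j)$$
then has zero Laplace transform, so it vanishes almost everywhere. It is continuous at the origin, so $G(0)=0$. The functional thus annihilates all the products $\prod_jh(\tau_j)$. These span the forms of degree $k$, so the functional is zero.

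By Steps 2 and 3, using finitely many pairs $(\tau,w)$, we can estimate
$$\Phi(f)=\big(\|f\|^2,M_f^{(1)},\dots,M_f^{(d)}\big)$$
with error at most $K\sigma^{\max(d,2)}/\sqrt N$. The constant is uniform on compact sets of signals with $C(f)\neq0$. Define $\hat f$ from this $\Phi$ as in Appendix B.3. Then (B.2) gives the upper bound, and Theorem 4.4(b) gives the matching lower bound for $d\ge2$. ∎
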